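# A short proof of exact recovery in intensity-only imaging with dense arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Chai, Moscoso and Papanicolaou that nuclear norm minimization recovers point scatterers on a grid from single-frequency intensity data. The grid lies in front of a square array, at least one aperture away, and its mesh is no coarser than the cross-range resolution. Every scatterer is illuminated. The original assumption that the transducer spacing is small compared with the aperture is made precise: the number of transducers must exceed a threshold, which we do not compute, that depends only on the number of grid points. The proof uses neither restricted isometries nor asymptotic expansions. An example shows that the theorem is false if the threshold is not allowed to depend on the number of grid points.

## 1. Introduction

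An active array forms an image by illuminating a region and recording the waves that come back. At high frequencies the sensors often record only intensities, and the data are then quadratic in the unknown reflectivity vector $\boldsymbol\rho_0$. Chai, Moscoso and Papanicolaou [3] proposed to solve for the matrix $X_0=\boldsymbol\rho_0\boldsymbol\rho_0^T$, in which the data are linear, by minimizing the nuclear norm. Their main result [3, Theorem 4.3] asserts exact recovery when the range is large compared with the aperture and the image window, and the aperture is large compared with the wavelength. Their proof also takes the mesh equal to the cross-range resolution, illuminates from one transducer, and assumes the transducers so close together that sums over the array may be replaced by integrals.

The argument in [3] estimates sums of products of four Green's functions by stationary phase and by explicit integration. From these estimates it derives a restricted isometry bound in the sense of Recht, Fazel and Parrilo [9], and it concludes with a recovery criterion for rank one matrices. Mason and Yazıcı [5] follow the same route for synthetic aperture geometries. That criterion does not hold in general (see §5), so a different argument is needed. Exact recovery is also known for other measurement models, such as the random measurements of Candès, Strohmer and Voroninski [2] and the multiple illuminations of A. Novikov, Moscoso and Papanicolaou [6].

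In this paper we deduce the theorem from two facts. First, a linear combination of products of two Green's functions that vanishes at enough transducers vanishes on the whole aperture. Second, these products are linearly independent on the aperture. Beyond calculus and linear algebra, we need only Hilbert's basis theorem and analytic continuation.

The hypotheses in [3] are written with the symbol $\ll$, and a proof has to give them a meaning. We require the ratio of aperture to transducer spacing to exceed a number that depends only on the number $K$ of grid points. This number is uniform in the range, aperture, wavelength and reflectivities. Our condition forces the number $N$ of transducers to be at least $K^2$, so it excludes the case $N\ll K$ that motivates [3]. Some condition relating $N$ to $K$ is unavoidable: we show that recovery can fail for one scatterer and $K=4N$, however well all the scales in [3] are separated.

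The ideas we use have precedents. Bounding zeros through an ascending chain of polynomial ideals is the method of D. Novikov and Yakovenko [7]. Changing the sign of one square root at a time is the classical way to prove that radicals are independent. In phaseless scattering, a continuation of $|\boldsymbol x-\boldsymbol y|$ to $-|\boldsymbol x-\boldsymbol y|$ appears in [10]. Analyticity along a ray, together with oscillation at infinity, underlies the holographic uniqueness theorem of R. Novikov [8], where a reference wave is present. For random measurements, Candès and Li [1] and Demanet and Hand [4] showed that the constraints alone can determine the lifted matrix, as they do here.

We fix the model in §2. In §3 we state the optimization problem and prove a general lemma on zeros. The recovery theorem is proved in §4. The counterexamples in §5 are not used in the proof.

## 2. Problem description

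The aperture is the square $Q=[-a/2,a/2]^2\times\{0\}\subset\mathbb R^3$. It contains $N=m^2$ transducers $\boldsymbol x_n$, which form an $m\times m$ lattice parallel to its sides. The lattice has spacing $h_1$ and fills the aperture, in the sense that $m\ge a/h_1$.

The image window lies in the half-space $x_3>0$. It is discretized by a rectangular grid of $K$ distinct points $\boldsymbol y_1,\dots,\boldsymbol y_K$ with mesh $h_2$. We write $L$ for the distance from $Q$ to the grid and $\eta$ for the diameter of the grid. Note that $\eta\le Kh_2$.

The wavelength is $\lambda_0$, the wavenumber is $\kappa=2\pi/\lambda_0$, and the Green's function is
$$
G(\boldsymbol x,\boldsymbol y)=\frac{e^{i\kappa|\boldsymbol x-\boldsymbol y|}}{4\pi|\boldsymbol x-\boldsymbol y|}.
$$
An illumination vector $\boldsymbol f\in\mathbb C^N$ produces at $\boldsymbol y_k$ the field $\alpha_k=\sum_nG(\boldsymbol x_n,\boldsymbol y_k)f_n$. We call $\boldsymbol y_k$ *illuminated* if $\alpha_k\ne0$. When a single transducer emits, every grid point is illuminated.

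The reflectivity vector $\boldsymbol\rho_0\in\mathbb R^K$ has nonnegative entries, and the scatterers are the grid points where it is positive. Multiple scattering is neglected, so the field returned to the array is $\mathcal A\boldsymbol\rho_0$, where $\mathcal A_{nk}=\alpha_kG(\boldsymbol x_n,\boldsymbol y_k)$.

## 3. Imaging from intensities

Put $X_0=\boldsymbol\rho_0\boldsymbol\rho_0^T$ and $\mathcal L(X)=\operatorname{diag}(\mathcal AX\mathcal A^*)$. The recorded intensities are the entries of $\boldsymbol b_I=\mathcal L(X_0)$. The imaging method of [3, equation (16)] is
$$
\min\|X\|_*\quad\text{subject to}\quad\mathcal L(X)=\boldsymbol b_I,\quad X\ge0. \tag{1}
$$
Here $X\in\mathbb R^{K\times K}$, the inequality is entrywise, and $\|X\|_*$ is the sum of the singular values. If $X_0$ is the only solution, the square roots of its diagonal entries give the locations and reflectivities of the scatterers.

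To pass from the transducers to the whole aperture we use the following lemma. It is the easy, qualitative form of the theorem in [7], and we include its proof.

**Lemma 3.1.** *Let $V$ be a polynomial vector field on $\mathbb R^\nu$, let $P$ be a real polynomial, and let $D\subset\mathbb R^\nu$ be compact. There is an integer $m_0$ with the following property. If $z:[0,1]\to D$ is a real analytic solution of $z'=V(z)$, and $F(t)=P(z(t))$ has at least $m_0$ distinct zeros, then $F\equiv0$.*

*Proof.* Let $P_0=P$ and $P_{j+1}=V\cdot\nabla P_j$, so that $F^{(j)}=P_j(z)$. By Hilbert's basis theorem, every ascending chain of ideals in $\mathbb R[z_1,\dots,z_\nu]$ stabilizes. Hence
$$
P_d=\sum_{j<d}R_jP_j \tag{2}
$$
for some $d\ge1$ and some polynomials $R_j$. Choose an integer $C>S:=\max_D\sum_j|R_j|$, and put $m_0=Cd$.

If $F$ has $m_0$ zeros, then some closed interval $I\subset[0,1]$ of length $1/C$ contains $d$ of them. By Rolle's theorem, each $F^{(j)}$ with $j<d$ has a zero in $I$. In the supremum norm on $I$ we therefore have $\|F^{(j)}\|\le\|F^{(j+1)}\|/C$, and so $\|F^{(j)}\|\le\|F^{(d)}\|/C$ for all $j<d$. Now (2) gives $\|F^{(d)}\|\le(S/C)\|F^{(d)}\|$. Thus $F^{(d)}$ vanishes on $I$, and so does $F$. By analyticity, $F\equiv0$. □

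## 4. Main result

Write $r_k(\boldsymbol x)=|\boldsymbol x-\boldsymbol y_k|$. For $H\in\mathbb C^{K\times K}$ define
$$
F_H(\boldsymbol x)=\sum_{k,\ell=1}^KH_{k\ell}\,\frac{e^{i\kappa(r_k-r_\ell)}}{r_kr_\ell}.
$$
Then
$$
\mathcal L(X)_n=(4\pi)^{-2}F_H(\boldsymbol x_n),\qquad\text{where }H_{k\ell}=\alpha_k\overline{\alpha_\ell}X_{k\ell}. \tag{3}
$$
We work under the conditions
$$
L\ge a,\qquad\eta\le B\,\frac{\lambda_0L}{a}, \tag{4}
$$
where $B\ge1$ bounds the diameter of the window in units of the cross-range resolution $\lambda_0L/a$. The first lemma takes the place of the continuum approximation.

**Lemma 4.1.** *There is an integer $m_0(K,B)$ such that, if (4) holds and $m\ge m_0(K,B)$, then every $F_H$ that vanishes at all the transducers vanishes on $Q$.*

*Proof.* Take $a$ as the unit of length, and scale $H$ so that $|H_{k\ell}|\le1$. Consider a segment $\boldsymbol x(t)=\boldsymbol p+t\boldsymbol\tau$, $0\le t\le1$, in $Q$, with $|\boldsymbol\tau|=1$. Along it put
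$$
u_k=\frac1{r_k},\qquad c_k=r_k'=\boldsymbol\tau\cdot\frac{\boldsymbol x-\boldsymbol y_k}{r_k},\qquad\mu_{k\ell}=\kappa(u_k-u_\ell),\qquad\gamma_{k\ell}=\kappa(c_k-c_\ell),
$$
and let $\varphi_{k\ell}$ be the $(k,\ell)$ term of $F_H$. Differentiation gives
$$
\begin{aligned}
u_k'&=-c_ku_k^2, &\qquad \mu_{k\ell}'&=-u_k^2\gamma_{k\ell}-c_\ell(u_k+u_\ell)\mu_{k\ell},\\
c_k'&=(1-c_k^2)u_k, & \gamma_{k\ell}'&=(1-c_k^2)\mu_{k\ell}-(c_k+c_\ell)u_\ell\gamma_{k\ell},\\
&& \varphi_{k\ell}'&=(i\gamma_{k\ell}-c_ku_k-c_\ell u_\ell)\varphi_{k\ell}.
\end{aligned}
$$
After splitting $\varphi_{k\ell}$ into real and imaginary parts, this is a real polynomial system that depends only on $K$.

Since $r_k\ge L\ge1$, we have $|u_k|,|c_k|,|\varphi_{k\ell}|\le1$ and $|u_k-u_\ell|\le\eta/L$. Applying the inequality
$$
\left|\frac{\boldsymbol v}{|\boldsymbol v|}-\frac{\boldsymbol w}{|\boldsymbol w|}\right|\le\frac{|\boldsymbol v-\boldsymbol w|}{\sqrt{|\boldsymbol v||\boldsymbol w|}}
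$$
to $\boldsymbol x-\boldsymbol y_k$ and $\boldsymbol x-\boldsymbol y_\ell$ gives $|c_k-c_\ell|\le\eta/L$. Hence $|\mu_{k\ell}|,|\gamma_{k\ell}|\le2\pi B$ by (4), and the trajectory stays in a box that depends only on $K$ and $B$.

Apply Lemma 3.1 to the real and imaginary parts of $\sum\varphi_{k\ell}$. It gives an integer $m_0(K,B)$ such that $F_H$ vanishes on every unit segment in $Q$ on which it has $m_0$ zeros. So $F_H$ vanishes on the $m$ unit segments that carry the rows of the array. Every perpendicular unit segment in $Q$ then contains $m$ zeros, and these segments cover $Q$. □

The second lemma holds for every wavelength and any distinct points $\boldsymbol y_k$ in the half-space $x_3>0$.

**Lemma 4.2.** *If $F_H$ vanishes on $Q$, then $H=0$.*

*Proof.* The plane of the array is not the bisector of any two grid points, since they all lie on one side of it. We can therefore choose $\boldsymbol p$ in the interior of the square so that the distances $|\boldsymbol p-\boldsymbol y_k|$ are distinct. On the line $\boldsymbol p+(t,0,0)$ we have
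$$
r_k(t)^2=(t-w_k)(t-\overline{w_k}),\qquad\operatorname{Im}w_k>0,\qquad|w_k|=|\boldsymbol p-\boldsymbol y_k|,
$$
so the $2K$ roots are distinct. With $g_k^\pm=e^{\pm i\kappa r_k}/r_k$, the hypothesis says that near $t=0$
$$
\sum_{k,\ell}H_{k\ell}\,g_k^+g_\ell^-=0. \tag{5}
$$
This identity persists under analytic continuation along any path in $\mathbb C$ that avoids the roots.

Fix $k$, and continue (5) along a loop that winds once around $w_k$ and around no other root. This changes $r_k$ to $-r_k$, and hence $g_k^\pm$ to $-g_k^\mp$. It fixes $g_k^+g_k^-$ and every $g_\ell^\pm$ with $\ell\ne k$. Subtracting the new identity from (5), we get
$$
(g_k^++g_k^-)(U^++U^-)=0,\qquad U^+=\sum_{\ell\ne k}H_{\ell k}g_\ell^+,\quad U^-=\sum_{\ell\ne k}H_{k\ell}g_\ell^-.
$$
The first factor is $2\cos(\kappa r_k)/r_k\not\equiv0$. By analyticity, $U^++U^-=0$ on the real line.

For large $t>0$, both $r_\ell-t$ and $1/r_\ell$ are convergent power series in $1/t$. Thus $U^\pm(t)=e^{\pm i\kappa t}A^\pm(1/t)$, with $A^\pm$ holomorphic near $0$. If $A^+\not\equiv0$, then $e^{2i\kappa t}=-A^-(1/t)/A^+(1/t)$ has a limit in $\mathbb C\cup\{\infty\}$ as $t\to+\infty$, which is false. Hence $U^+\equiv0$.

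For $\ell\ne k$, continue this last identity toward $w_\ell$. The function $g_\ell^+$ blows up there while the other $g_j^+$ stay bounded, so $H_{\ell k}=0$. Since $k$ was arbitrary, (5) reduces to $\sum_kH_{kk}/r_k^2=0$. The rational functions $1/r_k^2$ have distinct poles, so the diagonal of $H$ vanishes too. □

The recovery theorem follows from the two lemmas.

**Theorem 4.3.** *Suppose that (4) holds, that $m\ge m_0(K,B)$, and that every scatterer is illuminated. Then $X_0$ is the unique solution of (1). If every grid point is illuminated, then $X_0$ is the only matrix with $\mathcal L(X)=\boldsymbol b_I$.*

*Proof.* The matrix $X_0$ is feasible. Let $\mathcal L(X)=\boldsymbol b_I$ and put $Z=X-X_0$. By (3) and Lemmas 4.1 and 4.2, $\alpha_k\overline{\alpha_\ell}Z_{k\ell}=0$ for all $k,\ell$. If every grid point is illuminated, this says that $Z=0$. In general it shows that $Z$ and $X_0$ have disjoint supports. Since $X_0$ has rank at most one, its nuclear and Frobenius norms agree, and
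$$
\|X\|_*^2\ge\|X\|_F^2=\|X_0\|_F^2+\|Z\|_F^2=\|X_0\|_*^2+\|Z\|_F^2.
$$
Thus $\|X\|_*>\|X_0\|_*$ unless $X=X_0$. □

The illumination hypothesis is necessary, because deleting a scatterer that is not illuminated preserves the data and lowers the nuclear norm.

We now specialize to the regime of [3], where the range is the distance $L_c$ between the centers of the array and of the grid.

**Corollary 4.4.** *Suppose that every scatterer is illuminated, as is the case when a single transducer emits, and that*
$$
L_c\ge4a,\qquad L_c\ge4\eta,\qquad h_2\le\lambda_0L_c/a,\qquad a/h_1\ge m_0(K,2K).
$$
*Then (1) recovers the locations and reflectivities of the scatterers exactly.*

*Proof.* We have $L\ge L_c-a-\eta\ge L_c/2\ge a$ and $\eta\le Kh_2\le2K\lambda_0L/a$. So (4) holds with $B=2K$. □

The four inequalities correspond to the assumptions $L_c\gg a$, $L_c\gg\eta$, $h_2=\lambda_0L_c/a$ and $h_1\ll a$ of [3]. Neither $a\gg\lambda_0$ nor sparsity is needed. Coarser meshes are covered by Theorem 4.3 with a larger $B$.

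**Remark 4.5.** Lemmas 3.1 and 4.1 serve only to make the threshold uniform. If the geometry and wavelength are fixed and $h_1\to0$, then Lemma 4.2 suffices. Indeed, by that lemma and compactness, there are $c,C>0$ such that every $F_H$ with $\|H\|_F=1$ satisfies $\max_Q|F_H|\ge c$ and is $C$-Lipschitz on $Q$. Each point of $Q$ is within $2h_1$ of a transducer. So no such $F_H$ vanishes on the array once $h_1<c/(2C)$.

## 5. Counterexamples

We first show that the threshold for $a/h_1$ cannot be an absolute constant.

**Proposition 5.1.** *For every $R>0$ there is a configuration with one scatterer, illumination from the central transducer, $h_2=\lambda_0L/a$ and $K=4N$, in which $L/a$, $L/\eta$, $a/\lambda_0$ and $a/h_1$ all exceed $R$, and $X_0$ is not a solution of (1).*

*Proof.* Fix an odd integer $m>R$, and let $T$ be large. Take $\lambda_0=1$, $a=2T$, $L=T^2$, $h_1=a/m$ and $h_2=T/2$. Using indices $n,k\in\mathbb Z^2$, put
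$$
\boldsymbol x_n=(h_1n,0),\quad|n_1|,|n_2|<m/2,\qquad\qquad\boldsymbol y_k=(h_2k,L),\quad-m<k_1,k_2\le m.
$$
Then $K=4N$ and $\eta\le2mT$, so the four ratios exceed $R$ for large $T$. Let $\boldsymbol e_k$ be the coordinate vectors of $\mathbb R^K$, and take $X_0=\boldsymbol e_0\boldsymbol e_0^T$.

We have $\mathcal A_{nk}=G(\boldsymbol 0,\boldsymbol y_k)G(\boldsymbol x_n,\boldsymbol y_k)$ and, as $T\to\infty$,
$$
|\boldsymbol y_k|+|\boldsymbol x_n-\boldsymbol y_k|=2L+\frac{2|n|^2}{m^2}+\frac{|k|^2}4-\frac{n\cdot k}m+O(T^{-2}).
$$
The phases that do not depend on $k$ cancel in $\mathcal L$. Hence $\Lambda_T:=(4\pi L)^4\mathcal L$ converges to the map
$$
\Lambda(X)_n=\sum_{k,\ell}X_{k\ell}\,v_k(n)\overline{v_\ell(n)},\qquad v_k(n)=i^{|k|^2}e^{-2\pi i\,n\cdot k/m}.
$$
All these maps send real symmetric matrices to $\mathbb R^N$.

Let $\boldsymbol s=(\boldsymbol e_{(m,0)}+\boldsymbol e_{(0,m)})/2$ and $X_1=\boldsymbol s\boldsymbol s^T$, so that $\|X_1\|_*=1/2$. Since $v_0\equiv1$ and $v_{(m,0)}=v_{(0,m)}\equiv i$, we have $\Lambda(X_1)=\Lambda(X_0)$. The residual $\boldsymbol d_T=\Lambda_T(X_0-X_1)$ therefore tends to $0$. It remains to remove it by a small nonnegative correction.

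Put $Y_k=(\boldsymbol e_k\boldsymbol e_0^T+\boldsymbol e_0\boldsymbol e_k^T)/2$. Then $Y_k\ge0$, $\|Y_k\|_*=1$ and $\Lambda(Y_k)=\operatorname{Re}v_k$. Since $m$ is odd, the classes of $k$ modulo $2$ and modulo $m$ can be prescribed independently. So the vectors $\operatorname{Re}v_k$ include
$$
\pm\cos(2\pi n\cdot j/m)\quad\text{and}\quad\pm\sin(2\pi n\cdot j/m)\qquad\text{for all }j\in\mathbb Z^2.
$$
These span $\mathbb R^N$ and occur with both signs. Hence there is $\delta>0$ such that $\max_k\boldsymbol\xi\cdot\Lambda(Y_k)\ge2\delta$ for every unit vector $\boldsymbol\xi$. For large $T$ the same holds for $\Lambda_T$, with $\delta$ in place of $2\delta$. By separation, the convex hull of the vectors $\Lambda_T(Y_k)$ then contains the closed ball of radius $\delta$ about $0$.

Consequently $\boldsymbol d_T=\Lambda_T(Y)$ for some $Y\ge0$ with $\|Y\|_*\le|\boldsymbol d_T|/\delta$. The matrix $X_1+Y$ is feasible for (1), and for large $T$
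$$
\|X_1+Y\|_*\le\tfrac12+|\boldsymbol d_T|/\delta<1=\|X_0\|_*.\qquad\square
$$

The failure persists if we extend the grid sideways or away from the array, since the competing matrix can be padded with zeros. It therefore occurs with $K/N$ arbitrarily large. In this example $h_1$ is large compared with $\lambda_0$, which the hypotheses of [3] allow.

We also record why we have not used the intermediate results of [3]. The restricted isometry constant $\delta_2$ of a linear map $\Xi$ is the least $\delta$ such that $(1-\delta)\|X\|_F\le\|\Xi(X)\|\le(1+\delta)\|X\|_F$ whenever $\operatorname{rank}X\le2$. Theorem 3.4 of [3] states that $\delta_2<1$ implies recovery of rank one matrices by nuclear norm minimization.

Let $\Xi$ be the orthogonal projection of $\mathbb R^{3\times3}$ whose kernel is spanned by $\operatorname{diag}(-3,1,1)$. This kernel contains no nonzero matrix of rank at most two, so $\delta_2<1$ by compactness. Yet $\operatorname{diag}(3,0,0)$ and $\operatorname{diag}(0,1,1)$ have the same image, and the second has the smaller nuclear norm.

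In addition, the lower isometry bound in [3] is derived only for $X\ge0$. The limiting quadratic form obtained there, $\|X\|_F^2+(\operatorname{trace}X)^2-\sum_kX_{kk}^2$, vanishes at the rank two matrix $\operatorname{diag}(1,-1,0,\dots,0)$.

## 6. Conclusion

In the regime of [3], nuclear norm minimization recovers illuminated scatterers exactly once the number of transducers exceeds a threshold that depends only on $K$. The reason is that products of two Green's functions are linearly independent on the aperture, and a sufficiently dense array inherits this independence. The threshold has to grow with $K$.

Our proof gives no explicit value for the threshold and no uniform stability estimate. Since it shows that $H\mapsto(F_H(\boldsymbol x_n))_n$ is injective, it applies only when $N\ge K^2$. It therefore does not explain the successful experiments of [3] with $N<K$.
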